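# Short proofs of the AutoStep guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

AutoStep MCMC (Liu et al., 2025) chooses the step size of an involutive sampler anew at every iteration. Its authors showed that the chain is $\pi$-invariant, irreducible and aperiodic, and they bounded its expected search cost and energy jump. We prove all of these results under the original hypotheses, by a short argument that uses no external theorem about Markov kernels. The argument compares the target with its image under the involution. The minimum of the two densities gives invariance, irreducibility and the energy bound. Their geometric mean reduces the cost bound, whose original proof takes several pages, to a midpoint inequality and a Gaussian integral. Both quantitative bounds come out stronger than before.

## 1. Introduction

A Metropolis-type sampler needs a step size, and on a multiscale target the right value changes from place to place. AutoStep MCMC (Liu et al., 2025), which builds on autoMALA (Biron-Lattes et al., 2024), handles this by doubling or halving an initial step size $\theta_0$ until the acceptance ratio is moderate. The main result of Liu et al. is that this procedure is valid and inexpensive. The chain is invariant, irreducible and aperiodic. For random-walk proposals on smooth, strongly log-concave targets, the search takes $O(|\log\theta_0|)$ steps on average. They also bound the mean energy jump.

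Earlier work bears on three parts of this result. Invariance of involutive kernels goes back to Tierney (1998). It was developed by Andrieu et al. (2020), Glatt-Holtz et al. (2020) and Neklyudov et al. (2020), and applied to sampled tuning parameters by Bou-Rabee et al. (2024). Irreducibility was obtained by Liu et al. through comparison with a fixed-step kernel; Grazzi et al. (2026) compare spectral gaps when the step size is drawn independently of the state. For the cost, the only proof we know is that of Liu et al. It follows the search from each starting point and then averages. This requires a case split on the sign of a directional derivative, two random cutoffs, a moment bound for the target, Gautschi's inequality and a chi-squared small-ball calculation.

In this work, we derive the whole result from two measures of overlap between the target and its image under the involution. The first is their *minimum*, which describes the accepted moves. Its symmetry follows from an order argument, which replaces both Tierney's theorem and the computation of a Radon–Nikodym derivative on pairs of states. The second is the integral of their *geometric mean*, the Hellinger affinity (Bhattacharyya, 1943). This one function controls both doubling and halving. When it is written around the midpoint of a move, the gradient cancels and the target integrates to one, so none of the five ingredients above is needed. Appendix A contains complete proofs.

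The main new step is this treatment of the cost. The minimum formula is classical (see Billera & Diaconis, 2001), and its symmetry is a case of Andrieu et al. (2020, Theorem 3), which we reprove. Our irreducibility and termination arguments are shortened forms of those of Liu et al., the latter originating with Biron-Lattes et al. (2024). The use of reflection in the energy bound is also due to Liu et al. Related devices appear in work on random-walk acceptance rates: Andrieu et al. (2024) and Power (2026) handle the linear Taylor term by pairing opposite increments, and Brown & Jones (2022) obtain upper bounds from strong convexity.

## 2. Background

Let $\pi$ and $m$ be Lebesgue probability densities on open sets $\mathcal X\subset\mathbb R^d$ and $\mathcal Z\subset\mathbb R^p$. We use the same symbol for a density and its measure. Let $\Theta$ be a standard Borel space with a $\sigma$-finite measure $d\theta$. All sets and functions are taken to be measurable, jointly in their arguments.

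Throughout, each $f_\theta$, $\theta\in\Theta$, is a continuously differentiable involution of $\mathcal X\times\mathcal Z$. This is Assumption 4.1 of Liu et al. Write
$$
(x',z')=f_\theta(x,z),\qquad J=|\det\nabla f_\theta(x,z)|,\qquad
\ell(x,z,\theta)=\log\frac{\pi(x')m(z')J}{\pi(x)m(z)}.
$$
A ratio with zero denominator is read as $+\infty$. This convention has no effect on a chain started where $\pi(x)>0$. By the chain rule, the Jacobians at $(x,z)$ and $(x',z')$ are reciprocal, so
$$
\ell(x',z',\theta)=-\ell(x,z,\theta)\quad\text{whenever either side is finite.}\tag{1}
$$

The fixed-parameter kernel $P_\theta$ draws $z\sim m$ and moves from $x$ to $x'$ with probability $\min\{1,e^\ell\}$. Otherwise it stays at $x$.

Two examples have $\mathcal X=\mathcal Z=\mathbb R^d$, $J=1$ and $m=\mathcal N(0,M)$ with $M$ positive definite. Random-walk Metropolis–Hastings (RWMH) uses $f_\theta(x,z)=(x+\theta M^{-1}z,-z)$. The Metropolis-adjusted Langevin algorithm (MALA) uses
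$$
x'=x+\theta M^{-1}\Big(z+\frac\theta2\nabla\log\pi(x)\Big),\qquad
z'=-z-\frac\theta2\big(\nabla\log\pi(x)+\nabla\log\pi(x')\big).
$$

## 3. AutoStep MCMC

We recall the sampler of Liu et al. Let $\Delta=\{(a,b):0<a<b<1\}$, and let $\eta(\cdot\mid x,z,a,b)$ be a probability density with respect to $d\theta$. For $s=(x,z,a,b,\theta)\in\mathcal X\times\mathcal Z\times\Delta\times\Theta$, abbreviate $\eta(s)=\eta(\theta\mid x,z,a,b)$ and put
$$
\bar\pi(s)=2\pi(x)m(z)\eta(s),\qquad
s'=\bar f(s)=(x',z',a,b,\theta),\qquad
\alpha(s)=\min\Big\{1,\frac{\bar\pi(s')J}{\bar\pi(s)}\Big\}.
$$
An iteration from $x$ has two stages.

1. **Refresh.** Draw $z\sim m$ and $(a,b)\sim\mathrm{Unif}(\Delta)$ independently, and then draw $\theta\sim\eta(\cdot\mid x,z,a,b)$.
2. **Move.** Replace $s$ by $s'$ with probability $\alpha(s)$.

Let $K$ be the resulting kernel on $\mathcal X$. Wherever $\bar\pi(s)>0$,
$$
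\alpha(s)=\min\{1,\;e^{\ell}\,\eta(s')/\eta(s)\}.\tag{2}
$$

### 3.1. Step size selection

Suppose that $\theta>0$ is a step size, and fix $\theta_0>0$. Given $(x,z)$, set
$$
u(\theta)=e^{-|\ell(x,z,\theta)|}\in[0,1].
$$
In this notation, the selector of Liu et al. (their Algorithm 2) has three cases.

- If $a\le u(\theta_0)\le b$, return $\theta_0$.
- If $u(\theta_0)>b$, double the step size until $u\le b$, and return half of the last value.
- If $u(\theta_0)<a$, halve the step size until $u\ge a$, and return the last value.

Here $\eta$ is the point mass at the returned value, and $d\theta$ is counting measure on $\{2^j\theta_0:j\in\mathbb Z\}$.

Let $\tau$ be the number of passes through the doubling or halving loop. Thus $\tau=0$ in the first case, as in the proof of Proposition 4.9 of Liu et al. If the loop never stops, we put $\tau=\infty$ and assign the value $\theta_0$, so that $\eta$ is always defined.

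## 4. Theoretical Analysis

Statements 4.2–4.11 carry the same numbers as their counterparts in Liu et al. (2025). Expectations are taken under $s\sim\bar\pi$. In particular, $x\sim\pi$, $z\sim m$ and $(a,b)\sim\mathrm{Unif}(\Delta)$ are independent.

### 4.1. Invariance

Write $\bar f_\#$ for pushforward by $\bar f$, and let $\bar\pi^*=\bar f_\#\bar\pi$ be the law of the proposal. Changing variables in $(x,z)$ for each fixed $(a,b,\theta)$ shows that its density is $\bar\pi^*(s)=\bar\pi(s')J$. The part of $\bar\pi$ whose proposal is accepted is therefore
$$
\nu:=\alpha\bar\pi=\min\{\bar\pi,\bar\pi^*\}.\tag{3}
$$

**Lemma 4.1.** $\bar f_\#\nu=\nu$.

The accepted mass is thus only rearranged, and the rejected mass stays in place.

**Proposition 4.2.** *An AutoStep iteration preserves $\bar\pi$, and $K$ preserves $\pi$.*

### 4.2. Irreducibility and aperiodicity

Call a kernel $P$ *one-step irreducible* if $P(x,A)>0$ for every $x\in\mathcal X$ and every $A$ with $\pi(A)>0$. Following Roberts & Rosenthal (2004), call it *periodic* if there are disjoint sets $A_1,\dots,A_k$, with $k\ge2$ and $\pi(A_1)>0$, such that $P(x,A_{i+1})=1$ for all $x\in A_i$, where indices are taken modulo $k$.

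**Assumption 4.3.** Every $P_\theta$ is one-step irreducible.

This holds for RWMH and MALA when $\pi>0$ everywhere. In both cases $z\mapsto x'$ is an affine bijection, so $x'$ is a nondegenerate Gaussian, and $\ell$ is finite, so every proposal can be accepted.

The next assumption asks that some parameters can be selected from both ends of a move.

**Assumption 4.4.** There is a set $B\subset\Theta$ of positive $d\theta$-measure such that, for every $x\in\mathcal X$, every $\theta\in B$ and $m$-almost every $z$,
$$
\gamma(x,z,\theta):=\int_\Delta\min\{\eta(s),\eta(s')\}\,da\,db>0.
$$

**Proposition 4.5.** *Under Assumptions 4.3 and 4.4, $K$ is one-step irreducible. Consequently it is $\pi$-irreducible and aperiodic.*

For the selector of Section 3.1, it is enough to consider moves that keep the initial step size.

**Corollary 4.6.** *Use the selector of Section 3.1 and let Assumption 4.3 hold. Suppose that $0<|\ell(x,z,\theta_0)|<\infty$ for every $x$ and $m$-almost every $z$. Then $K$ is $\pi$-irreducible and aperiodic.*

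### 4.3. Step size selector termination

A search that continues past its $t$-th pass has failed the stopping test there. Hence, for every integer $t\ge0$,
$$
\{\tau>t\}\subset\{b<u(2^t\theta_0)\}\cup\{a>u(2^{-t}\theta_0)\}.\tag{4}
$$
Both termination and the general cost bound follow from this inclusion.

**Assumption 4.7.** For $\pi\times m$-almost every $(x,z)$, the quantity $|\ell(x,z,\theta)|$ tends to $0$ as $\theta\to0^+$ and to $\infty$ as $\theta\to\infty$.

**Proposition 4.8.** *Under Assumption 4.7, $\tau$ is almost surely finite for every $\theta_0>0$.*

**Proposition 4.9.** *For every $\theta_0>0$,*
$$
\mathbb E\tau\le\sum_{t=0}^\infty\mathbb E\Big[u(2^t\theta_0)^2+\big(1-u(2^{-t}\theta_0)\big)^2\Big].
$$

We estimate both terms through $\rho(\theta)=\mathbb E\,e^{\ell(x,z,\theta)/2}$, with $\theta$ fixed. This is the Hellinger affinity between $\pi\times m$ and its image under $f_\theta$. Doubling is unlikely to continue once $\rho$ is near $0$, and halving is unlikely to continue once $\rho$ is near $1$. Write $\log_2^+c=\max\{0,\log_2c\}$.

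**Corollary 4.10.** *Suppose that $\log\pi$ is $U$-strongly concave on $\mathbb R^d$, $U>0$, with $L$-Lipschitz gradient. For RWMH with $M=I$ and every $\theta_0>0$,*
$$
\mathbb E\tau\le6+\log_2^+\frac{2}{\theta_0\sqrt{dU}}+\log_2^+\big(\theta_0\sqrt{dL}\big).
$$
*In particular, $\mathbb E\tau\le|\log_2\theta_0|+O(1)$ as $\theta_0\to0$ or $\theta_0\to\infty$, with leading constant $1$ in every dimension.*

At $\theta_0=(dL)^{-1/2}$ the bound equals $7+\frac12\log_2(L/U)$, whatever the dimension. By comparison, the explicit bound at the end of the original proof has an additive term of order $d\log(L/U)$.

### 4.4. Energy jump distance

Let $D=|\ell(x,z,\theta)|$ if the proposal is accepted, and $D=0$ otherwise. Let $\bar\eta$ be the essential supremum of $\eta(s')/\eta(s)$ under $\bar\pi$.

**Proposition 4.11.** $\mathbb ED\le2\bar\eta/e$.

This implies the original bound $2\bar\eta\max\{e^{-1},\bar\eta\log\bar\eta\}$. The second term of that maximum disappears because we split the moves by the sign of $\ell$, whereas the original proof splits them by the full acceptance ratio. For the selector of Section 3.1 we have $\bar\eta\le1$, so $\mathbb ED\le2/e$.

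## 5. Conclusion

The guarantees for AutoStep MCMC follow from the minimum and the geometric mean of a density and its image under the involution. The largest simplification is in the cost bound, where averaging over the state before summing over step sizes removes all estimates of moments and gradients under the target. The reduction to the affinity $\rho$ uses only $\mathbb Ee^\ell\le1$, so estimates of $\rho$ for MALA or Hamiltonian proposals would give cost bounds for those samplers too.

## A. Proofs

**Proof of Lemma 4.1.** The map $\bar f_\#$ preserves the order of measures, and it exchanges $\bar\pi$ and $\bar\pi^*$ because $\bar f$ is an involution. By (3), $\bar f_\#\nu$ therefore lies below both, and hence below their minimum $\nu$. Since $\bar f_\#\nu$ and $\nu$ have the same finite mass, they are equal. ∎

**Proof of Proposition 4.2.** If $x\sim\pi$, the refresh stage produces $s\sim\bar\pi$. After the move stage, the law is $(\bar\pi-\nu)+\bar f_\#\nu=\bar\pi$, whose $\mathcal X$-marginal is $\pi$. ∎

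**Proof of Proposition 4.5.** Fix $x$ and $A$ with $\pi(A)>0$. Since $\pi(\{x\})=0$, we may assume $x\notin A$, so that $A$ can be entered only by an accepted move. Then
$$
K(x,A)=2\int_\Theta\int_{\mathcal Z}\int_\Delta\mathbf 1_A(x')\,\alpha(s)\eta(s)\,da\,db\;m(dz)\;d\theta.
$$
Take $\theta\in B$. By Assumption 4.3, the set of $z$ with $x'\in A$ and $\ell>-\infty$ has positive $m$-measure. For almost every such $z$, Assumption 4.4 gives a set of $(a,b)$ of positive area on which $\eta(s)$ and $\eta(s')$ are positive. On that set $\alpha(s)>0$, by (2) if $\bar\pi(s)>0$ and because $\alpha(s)=1$ otherwise. As $B$ has positive measure, $K(x,A)>0$.

This gives $\pi$-irreducibility. It also excludes periodicity, which would force $K(x,A_1)=0$ for $x\in A_1$. ∎

**Proof of Corollary 4.6.** For every $x$ and almost every $z$, the number $r=u(\theta_0)$ lies in $(0,1)$. By (1), it is the same at $(x,z)$ and at $f_{\theta_0}(x,z)$. When $a<r<b$, the selector thus returns $\theta_0$ at both points. Hence $\gamma(x,z,\theta_0)\ge r(1-r)>0$, and Proposition 4.5 applies with $B=\{\theta_0\}$. ∎

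**Proof of Proposition 4.8.** Almost surely, $u(2^t\theta_0)\to0<b$ and $u(2^{-t}\theta_0)\to1>a$. Both events on the right of (4) therefore fail for large $t$. ∎

**Proof of Proposition 4.9.** The pair $(a,b)$ is independent of $(x,z)$, with $\mathbb P(b<r)=r^2$ and $\mathbb P(a>r)=(1-r)^2$ for $r\in[0,1]$. Apply the union bound to (4) and use $\mathbb E\tau=\sum_{t\ge0}\mathbb P(\tau>t)$. ∎

**Proof of Corollary 4.10.** Fix $\theta>0$. Here $e^\ell=\pi(x+\theta z)/\pi(x)$, so $\mathbb Ee^\ell=1$. We have $u^2\le e^{\ell/2}$ and $1-u\le2(1-\sqrt u)\le2|1-e^{\ell/2}|$. Therefore
$$
\mathbb E\,u(\theta)^2\le\rho(\theta),\qquad
\mathbb E(1-u(\theta))^2\le4\,\mathbb E(1-e^{\ell/2})^2=8(1-\rho(\theta)).\tag{5}
$$

The hypotheses give, for all $y,w\in\mathbb R^d$,
$$
-\tfrac L2\|w\|^2\le\log\pi(y+w)-\log\pi(y)-w^\top\nabla\log\pi(y)\le-\tfrac U2\|w\|^2.
$$
Averaging over $w$ and $-w$ cancels the gradient:
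$$
\pi(y)\,e^{-L\|w\|^2/2}\le\sqrt{\pi(y-w)\pi(y+w)}\le\pi(y)\,e^{-U\|w\|^2/2}.
$$
In $\rho(\theta)=\iint\sqrt{\pi(x)\pi(x+\theta z)}\,dx\,m(dz)$, put $w=\theta z/2$ and $y=x+w$. Since $\int\pi(y)\,dy=1$,
$$
1-\frac{dL\theta^2}{8}\le\mathbb E\,e^{-L\theta^2\|z\|^2/8}\le\rho(\theta)\le\mathbb E\,e^{-U\theta^2\|z\|^2/8}
=\Big(1+\frac{U\theta^2}4\Big)^{-d/2}\le\frac2{\theta\sqrt{dU}}.\tag{6}
$$
The outer inequalities use $e^{-c}\ge1-c$ and $(1+c)^d\ge dc$ for $c\ge0$.

The two quantities bounded in (5) are also at most $1$, and $\min\{1,c^2\}\le\min\{1,c\}$ for $c\ge0$. So (5), (6) and Proposition 4.9 give
$$
\mathbb E\tau\le\sum_{t\ge0}\min\Big\{1,\;2^{-t}\frac2{\theta_0\sqrt{dU}}\Big\}+\sum_{t\ge0}\min\big\{1,\;2^{-t}\theta_0\sqrt{dL}\big\}.
$$
Finally, $\sum_{t\ge0}\min\{1,2^{-t}c\}\le\log_2^+c+3$ for $c>0$, because the first $\lceil\log_2^+c\rceil$ terms are at most $1$ each and the rest sum to at most $2$. ∎

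**Proof of Proposition 4.11.** We have $\mathbb ED=\int|\ell|\,d\nu$, and $\ell$ is finite wherever $\nu(s)>0$. The map $\bar f$ preserves $\nu$ by Lemma 4.1 and reverses the sign of $\ell$ by (1). The regions $\{\ell>0\}$ and $\{\ell<0\}$ therefore contribute equally. By (2), $\alpha\le\bar\eta e^\ell$ holds $\bar\pi$-almost everywhere, so
$$
\mathbb ED=2\int_{\{-\infty<\ell<0\}}|\ell|\,\alpha\,d\bar\pi\le2\bar\eta\,\sup_{y>0}ye^{-y}=\frac{2\bar\eta}{e}.\qquad∎
$$
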